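# How Much Linear Independence Survives a Mean Embedding? Sharp Bounds for Mixture Proportion Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies mixture proportion estimation (MPE) with a large number $c$ of components. Standard estimators match kernel means or classifier outputs, and they rely on the fact that a suitable embedding preserves linear independence. We determine how much independence can be preserved when the components have independence margin $\sigma$ in total variation. For small $\sigma$, the best embedding of dimension $2^{\Theta(b)}$ retains a worst-case margin of

$$\sigma^{\Theta(\log c/\log b)},\qquad 2^{4\sqrt{\log c\,\log(1/\sigma)}}\le b\le c.$$

The same law holds for arbitrary bounded kernels whose means are known to precision $2^{-b}$. It follows that (1) tolerating a constant fraction of contamination can require $\exp(c^{\Omega(1)})$ features, even for well-separated, known components, and (2) $\exp(c^{\alpha})$ features suffice for every fixed $\alpha>0$. We also show that (3) without contamination, $c$ outputs suffice: after reweighting the classes, the confusion matrix of the posterior has all eigenvalues at least $\sigma^2/8$, whatever the value of $c$.

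## 1. Introduction

Recovering the weights of a mixture $P=\sum_{i=1}^c\lambda_iP_i$ is a basic step in weakly supervised learning. With noisy labels, the weights are inverse flip rates. In semi-supervised learning, they are the class priors of the unlabeled data.

Yu et al. [21] considered the setting in which every component can also be sampled. They showed that linear independence of the components identifies the weights, and that a characteristic kernel preserves this independence. The weights can then be estimated by matching mean embeddings. Their aim was a uniform guarantee that covers many classes and does not involve the smallest eigenvalue of a data-dependent matrix.

However, their uniform bound controls the matching objective. To control the weights, one needs to know how independent the embedded components are. Other analyses [6, 9, 10, 14] keep this quantity in the bound. This leaves the following question. *If the components are far from linearly dependent, is there an embedding under which they remain so, uniformly in the number of classes?*

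We answer the question in two settings. If the data follow the mixture model exactly, the answer is yes, and a randomized classifier with $c$ outputs is enough. If a small fraction of the data comes from elsewhere, the embedding must preserve independence in total variation. We prove matching bounds, up to a constant in the exponent, on how well this can be done.

In particular, there are components with margin $1/200$ that have the following property. For any $\exp(c^{o(1)})$ features, two mixtures of disjoint sets of classes have identical feature means after a vanishing amount of contamination. On the same components, an estimator that uses the raw data is robust.

## 2. Related Work

### 2.1. Mixture proportion estimation

When some component cannot be sampled, MPE rests on irreducibility or anchor sets [1, 16], or on structure such as marginal independence [12]. We work in the setting of [21], which is the closest work to ours. Its Theorem 2 is the qualitative statement that we make quantitative. Our margin is the independence coefficient of Kleinberg and Sandler [13].

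### 2.2. Class ratio estimation

The bounds for kernel mean matching [10], confusion matrix inversion [14] and general feature matching [6] all depend on a smallest eigenvalue. Garg et al. [9] showed that the soft confusion matrix of a calibrated predictor is invertible exactly when its class-conditional output laws are linearly independent. Our Theorem 1 gives a lower bound on the eigenvalues of that matrix that is independent of $c$.

Dussap et al. [6] proved robustness to contamination that is nearly orthogonal to the embedded components. We allow arbitrary contamination and optimize over all embeddings.

### 2.3. Subspaces of $L_1$

Components with a constant margin span an isomorphic copy of $\ell_1^c$ in $L_1$. By a theorem of Dor [5], there are disjoint sets $A_i$ with $P_i(A_i)\ge\sigma^2$. So a classifier retains a constant margin when $\sigma>1/\sqrt2$.

For small $\sigma$, Bourgain [2] showed that such copies need not be uniformly complemented, which is an obstruction for operators of rank $c$. Figiel, Johnson and Schechtman [8] proved exponential rank obstructions for Euclidean subspaces. Our obstruction holds for copies of $\ell_1^c$ up to stretched-exponential rank, and it comes with a matching construction.

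Three ideas in our proofs come from earlier work. Change of density appears in [11], approximation by sampling is Maurey's method [15], and bounding matrix correlations through polynomial approximation follows Razborov [17].

## 3. MPE with a Linear Independence Margin

Let $P_1,\dots,P_c$, with $c\ge2$, have densities $f_1,\dots,f_c$ on a measurable space $\mathcal X$. For $v\in\mathbb R^c$, write $P_v=\sum_iv_iP_i$ and $f_v=\sum_iv_if_i$. For a signed measure $M$, let $\|M\|=|M|(\mathcal X)$. The probability simplex is $\Delta$, and $\log$ has base 2.

An *$\varepsilon$-contamination* of $P_\lambda$ is a distribution $(1-\varepsilon')P_\lambda+\varepsilon'N$, where $\varepsilon'\le\varepsilon$ and $N$ is any distribution.

### 3.1. Linear independence margin

**Assumption 1 (Margin $\sigma$).** *For all $v\in\mathbb R^c$, we have $\|P_v\|\ge\sigma\|v\|_1$.*

Linear independence says that this holds for some $\sigma>0$. With known components, the margin alone gives robustness. The sets $\{f_v>0\}$ have VC dimension at most $c$, so the minimum distance estimator [4] has expected $\ell_1$ error $O((\varepsilon+\sqrt{c/n})/\sigma)$ from $n$ contaminated examples.

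An *embedding* is a measurable map $\psi$ from $\mathcal X$ to the unit ball of a separable real Hilbert space. Write $\mu_M=\int\psi\,dM$.

**Definition 1 (Retained margin).** *For $R\ge1$, let*

$$|M|_R=\sup\Big\{\int f\,dM:\ f=\beta+\langle w,\psi\rangle,\ \beta\in\mathbb R,\ \|w\|\le R,\ \sup_x|f(x)|\le1\Big\}.$$

*The margin retained by $\psi$ is $\tau_R(\psi)=\min_{\|v\|_1=1}|P_v|_R$. Its worst-case optimum is*

$$\tau^*(c,\sigma,R)=\inf_{P_1,\dots,P_c}\ \sup_\psi\ \tau_R(\psi),$$

*where the infimum is over all families satisfying Assumption 1.*

Note that $\psi$ may depend on the components. The next proposition explains the definition: $\tau_R$ measures the contamination that can be tolerated when means are known to precision about $1/R$.

**Proposition 1.** *(i) Let $Q$ be an $\varepsilon$-contamination of $P_\lambda$. Suppose that the embeddings of the empirical distributions $\hat Q,\hat P_i$ are within $\delta$ of those of $Q,P_i$. Then any minimizer $\hat\lambda$ of $|\hat Q-\sum_i\lambda'_i\hat P_i|_R$ over $\lambda'\in\Delta$ satisfies*

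$$\|\hat\lambda-\lambda\|_1\le 4(\varepsilon+R\delta)/\tau_R(\psi).$$

*(ii) Let $\mathcal X$ be finite, and let $\lambda,\lambda'\in\Delta$ satisfy $|P_\lambda-P_{\lambda'}|_R\le2\varepsilon$. Then $P_\lambda$ and $P_{\lambda'}$ have $\varepsilon$-contaminations $Q,Q'$ with $\|\mu_Q-\mu_{Q'}\|\le2\varepsilon/R$.*

*Proof.* (i) If $M(\mathcal X)=0$, then $|M|_R\le\min(\|M\|,R\|\mu_M\|)$. So the objective at any $\lambda'$ differs from $|P_{\lambda-\lambda'}|_R$ by at most $2\varepsilon+2R\delta$. Compare its values at $\hat\lambda$ and $\lambda$.

(ii) Put $M=P_\lambda-P_{\lambda'}$. The function $f=0$ is strictly feasible, so Lagrange duality for the constraints $|f(x)|\le1$ gives

$$|M|_R=\min\{\|e\|+R\|\mu_{M-e}\|:\ e(\mathcal X)=0\}.$$

The positive and negative parts of a minimizer $e$ have a common mass $\alpha\le\varepsilon$. Take $Q=(P_\lambda+e_-)/(1+\alpha)$ and $Q'=(P_{\lambda'}+e_+)/(1+\alpha)$. □

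### 3.2. MPE model

We first treat the model without contamination. For a class prior $u$, define the posterior and its confusion matrix by

$$\eta_j(x)=\frac{u_jf_j(x)}{f_u(x)},\qquad (C_u)_{ji}=\int\eta_j\,dP_i.$$

This is the confusion matrix of the classifier that outputs a label drawn from $\eta(x)$.

The uniform prior can be a poor choice. The family $P_1=\delta_0$, $P_i=(\delta_0+\delta_i)/2$ for $i\ge2$, has margin $1/3$. Under the uniform prior, its confusion matrix has an eigenvalue at most $(C_u)_{11}=2/(c+1)$. We therefore choose the prior by solving

$$\min_{u\in U}\ \Phi(u)=\operatorname{tr}C_u^{-p},\qquad U=\Big\{u\in\Delta:\ u_i\ge\frac1{4c}\Big\},\qquad p=\lceil2\log(8c)\rceil.\tag{1}$$

A point $u\in U$ is *stationary* if $\langle\nabla\Phi(u),u'-u\rangle\ge0$ for all $u'\in U$. A minimizer exists, and every local minimizer is stationary.

**Theorem 1.** *Under Assumption 1, at every stationary point of (1), all eigenvalues of $C_u$ are at least $\sigma^2/8$.*

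The order $\sigma^2$ is optimal. The two distributions $(\frac{1\pm\sigma}2,\frac{1\mp\sigma}2)$ on two points have margin exactly $\sigma$, and their confusion matrix has an eigenvalue at most $\sigma^2$ for every prior.

Now apply this classifier to $n$ examples from $P_\lambda$ and $n_i$ examples from each $P_i$. Let $\hat q$ be the label frequencies on the mixture sample, and let $\hat C$ be the empirical confusion matrix.

**Corollary 1.** *Suppose that $n_i\ge mu_i$ for all $i$, where $m\ge2304\,c\,\sigma^{-4}\ln(2c/\delta)$. With probability at least $1-2\delta$, the matrix $\hat C$ is invertible and*

$$\|\hat C^{-1}\hat q-\lambda\|_1\le\frac{32}{\sigma^2}\sqrt{\frac c\delta\Big(\frac1n+\sum_i\frac{\lambda_i^2}{n_i}\Big)}.$$

Both proofs are in the supplementary material.

### 3.3. Theoretical analysis

To retain the margin in total variation, we replace the single label by a list.

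**Theorem 2.** *Let Assumption 1 hold, and let $k\ge(12/\sigma)^4$ be an integer. There is a randomized classifier with at most $c^{2k}$ outputs whose class-conditional output laws have margin*

$$\frac\sigma4\Big(\frac\sigma{12}\Big)^{2\log c/\log k}.$$

*The classifier picks one of finitely many priors at random. It reports the index of that prior and $k$ independent labels from the corresponding posterior.*

The next theorem limits what any embedding can achieve.

**Theorem 3.** *Let $\rho\ge1$ and $\sigma=1/(2+12\rho)$. Let $L\ge1$ be an integer and $d$ a power of two. There are $2(L+1)d^{2L}$ distributions on a finite set that satisfy Assumption 1 and have the following property. For every embedding and every integer $b\ge1$, some $\lambda,\lambda'\in\Delta$ with disjoint supports satisfy*

$$|P_\lambda-P_{\lambda'}|_{2^b}\le2\sigma\Big(\rho^{-L}+\frac{40b^2}d\Big).$$

These theorems are proved in the supplementary material. Together they give our main result.

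**Theorem 4.** *Let $\sigma\le1/200$, and let $b$ be an integer with $2^{4\sqrt{\log c\,\log(1/\sigma)}}\le b\le c$. Then*

$$\sigma^{8\log c/\log b}\ \le\ \tau^*(c,\sigma,2^b)\ \le\ \sigma^{\log c/(14\log b)}.$$

*The lower bound is achieved in dimension at most $4^b$.*

*Proof.* Put $x=\log c/\log b\ge1$. The hypotheses give $\sigma^{-x}\le b^{1/16}$, and hence $b\ge\sigma^{-16}$. They also give $\sqrt b\ge4^{\sqrt{\log c}}\ge2\log c$.

For the lower bound, take $k=\lfloor b/\log c\rfloor\ge\sqrt b\ge(12/\sigma)^4$. Let $\psi$ be the vector of output probabilities in Theorem 2. Its dimension is at most $c^{2k}\le4^b$, so every sign vector $w$ is admissible in Definition 1. Therefore

$$\tau_{2^b}(\psi)\ge(\sigma/4)(\sigma/12)^{4x}\ge\sigma^{2+6x}\ge\sigma^{8x}.$$

For the upper bound, note that a family can be enlarged to $c$ components by adding point masses at new points. Let $L=\lfloor x/7\rfloor$. If $L=0$, the two-point family of Section 3.2 gives the bound $\sigma\le\sigma^{x/14}$.

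If $L\ge1$, take $\rho=(1/\sigma-2)/12\ge\sigma^{-1/2}$. Let $d$ be the least power of two that is at least $40b^2\sigma^{-L/2}$. Then $d\le b^3$, so $2(L+1)d^{2L}\le b^{7L}\le c$. By Theorem 3, the retained margin is at most $2\sigma^{1+L/2}\le2\sqrt\sigma\,\sigma^{x/14}\le\sigma^{x/14}$. □

**Corollary 2.** *Under the hypotheses of Theorem 4, put $\varepsilon=\sigma^{\log c/(14\log b)}$. Some family satisfying Assumption 1 has both of the following properties.*

*(i) For every embedding, two mixtures of disjoint sets of components have $\varepsilon$-contaminations whose mean embeddings are within $2^{1-b}\varepsilon$.*

*(ii) For every collection of fewer than $4^b$ real functions, two such mixtures have $\varepsilon$-contaminations under which each function has exactly the same mean.*

*Proof.* The upper bound above is witnessed by a pair $\lambda,\lambda'$ with disjoint supports. So (i) follows from Proposition 1(ii).

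For (ii), let $F$ be the span of the given functions and the constants. John's ellipsoid theorem gives a Euclidean norm on $F$ with $\|f\|_\infty\le\|f\|_F\le2^b\|f\|_\infty$. Let $\psi(x)$ represent evaluation at $x$. For the pair associated with this embedding, $P_\lambda-P_{\lambda'}$ has norm at most $2\varepsilon$ as a functional on $(F,\|\cdot\|_\infty)$. By the Hahn–Banach theorem, it agrees on $F$ with a measure $e$ satisfying $\|e\|\le2\varepsilon$. Define $Q,Q'$ as in Proposition 1(ii). □

**Remark 1.** Fix $\sigma\le1/200$ and let $c\to\infty$. With $b\approx c^\alpha$ and $0<\alpha\le1$, the retained margin is $\sigma^{\Theta(1/\alpha)}$. With $b=c^{o(1)}$, it tends to zero, since $\tau^*$ is monotone in $R$. An exact infinite-dimensional mean may determine the whole distribution. In that case, Corollary 2(i) concerns procedures that must tolerate an exponentially small error in the mean.

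**Remark 2.** The family in Corollary 2 spans a $(1/\sigma)$-isomorphic copy of $\ell_1^c$ in $L_1$. Every operator $W$ of rank less than $4^b$ that fixes this copy pointwise has norm at least $\sigma/\varepsilon$. Indeed, apply (ii) to a basis of the range of $W^*$. Then $P_\lambda-P_{\lambda'}=We$, so $2\sigma\le2\varepsilon\|W\|$. This extends the phenomenon in [2] from projections to all operators of rank $\exp(c^{o(1)})$.

## 4. Applications

### 4.1. Learning with label noise

Under class-dependent noise, each noisy class-conditional distribution is a mixture of the clean ones, with weights $P(Y=i\mid\hat Y=j)$. Corollary 1 applies to each noisy class, with one classifier and one clean sample.

Suppose that a fraction of the labels is instead flipped in an instance-dependent way. These examples act as contamination. Proposition 1 and Theorem 4 then quantify the tolerance available to methods that match means.

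### 4.2. Semi-supervised learning

Suppose that the unlabeled class priors satisfy $\lambda_i\le K/c$. Since $n_i\ge m/(4c)$, the error in Corollary 1 is $O(\sigma^{-2}\sqrt{c/n+Kc/m})$ at fixed confidence. Given the classifier, an average of $O(\log c)$ clean examples per class therefore suffices for fixed accuracy, $K$ and $\sigma$.

If the unlabeled data also contain an unseen class, Corollary 2 applies. In the worst case, a vanishing fraction of such examples defeats every method that uses only the means of polynomially many features fixed in advance.

## 5. Conclusion

We have given a quantitative form of the principle that embeddings preserve linear independence. Without contamination, a reweighted classifier has a spectral bound independent of the number of classes. With contamination, the optimal retained margin is $\sigma^{\Theta(\log c/\log b)}$.

Two questions remain. First, our constructions use the true posteriors, and we have not addressed the cost of learning them. The impossibility result holds even when they are known. Second, the bounds do not match below the range of Theorem 4. For fixed small $\sigma$ and any $\alpha>0$, some polynomial dimension retains margin $\Omega(c^{-\alpha})$, while no polynomial dimension guarantees more than $2^{-\Omega(\sqrt{\log c})}$.

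# Supplementary Material

## A. Proof of Theorem 1

Let $D=\operatorname{diag}(u)$, $G_{ij}=\int f_if_j/f_u$ and $K=D^{1/2}GD^{1/2}$. Then $C_u=DG=D^{1/2}KD^{-1/2}$, and $K$ is positive definite by linear independence.

Let $\kappa_a$ be the eigenvalues of $K$, with orthonormal eigenvectors $D^{1/2}\phi_a$. Put $\ell=\min_a\kappa_a$, $\omega_a=\kappa_a^{-p-1}$ and $h_a=\sum_j\eta_j\phi_a(j)$. Define

$$s_i=\sum_a\omega_a\phi_a(i)^2,\qquad t_i=\sum_a\omega_a\kappa_a\phi_a(i)^2,\qquad r_i=\sum_a\omega_a\int h_a^2\,dP_i.$$

For a nonnegative vector $s$, write $[s]=\sum_iu_i\sqrt{s_i}$.

**Step 1: $\sigma[s]\le[r]$.** Let the $\xi_a$ be independent centered Gaussians with $\mathbb E|\xi_a|=1$. Put $v_i=u_i\sum_a\sqrt{\omega_a}\,\xi_a\phi_a(i)$. Then $\mathbb E\|v\|_1=[s]$, and Jensen's inequality gives

$$\mathbb E\|P_v\|=\sum_iu_i\int\Big(\sum_a\omega_ah_a^2\Big)^{1/2}dP_i\le[r].$$

Now apply Assumption 1.

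**Step 2: $[r]\le\frac53[t]$.** The function $\Phi$ is smooth on the positive orthant, because $f_i/f_u\le1/u_i$ permits differentiation under the integral. Differentiating $K$ gives

$$(D^{1/2}\phi_a)^\top(\partial_iK)(D^{1/2}\phi_a)=\kappa_a\phi_a(i)^2-\int h_a^2\,dP_i.$$

Hence $\partial_i\Phi=-p\operatorname{tr}(K^{-p-1}\partial_iK)=-p(t_i-r_i)$. Since $\Phi$ is homogeneous of degree zero, $\sum_iu_i(t_i-r_i)=0$.

Put $\zeta=\max_i(t_i-r_i)$ and $z_i=\zeta-(t_i-r_i)\ge0$. Then $\sum_iu_iz_i=\zeta\ge0$. By stationarity, $z_i=0$ outside the set $\{i:u_i=1/(4c)\}$, whose $u$-mass is at most $1/4$. Since $r_i\le t_i+z_i$, Cauchy–Schwarz gives

$$[r]\le[t]+[z]\le[t]+\tfrac12\sqrt\zeta.$$

Outside that set we have $t_i\ge\zeta$, so $[t]\ge\frac34\sqrt\zeta$. This proves Step 2.

**Step 3: $[t]\le(\sqrt2+\frac14)\sqrt\ell\,[s]$.** Split the eigenvalues at $2\ell$ and use $\sum_a\phi_a(i)^2=1/u_i$. This gives $t_i\le2\ell s_i+(2\ell)^{-p}/u_i$, and therefore

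$$[t]\le\sqrt{2\ell}\,[s]+(2\ell)^{-p/2}\sqrt c.$$

On the other hand,

$$[s]\ge(4c)^{-1/2}\Big(\sum_iu_is_i\Big)^{1/2}\ge(4c)^{-1/2}\ell^{-(p+1)/2}.$$

Since $2^{p/2}\ge8c$, we get $(2\ell)^{-p/2}\sqrt c\le\frac14\sqrt\ell\,[s]$, which proves Step 3.

The three steps give $\sigma\le\frac53(\sqrt2+\frac14)\sqrt\ell\le\sqrt{8\ell}$. □

## B. Proof of Corollary 1

The matrix $Z=D^{-1/2}(\hat C-C_u)D^{1/2}$ is a sum of independent centered matrices. An example of class $i$ with predicted label $J$ contributes

$$Y=\frac{\sqrt{u_i}}{n_i}D^{-1/2}(e_J-C_ue_i)e_i^\top,\qquad \|Y\|\le\frac{8c}m.$$

The symmetric matrix $G$ has row sums $\sum_j(C_u)_{ji}/u_j\le4c$. Together with $u_i/n_i\le1/m$, this bounds both $\|\sum\mathbb EYY^\top\|$ and $\|\sum\mathbb EY^\top Y\|$ by $4c/m$. The matrix Bernstein inequality [20, Theorem 1.6] gives

$$\Pr(\|Z\|\ge s)\le2c\exp\Big(-\frac{s^2/2}{4c/m+8cs/(3m)}\Big).$$

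For $s=\sigma^2/16$, this is at most $\delta$. Outside that event, Theorem 1 gives, for every $w$,

$$\|D^{-1/2}\hat Cw\|_2\ge\frac{\sigma^2}{16}\|D^{-1/2}w\|_2\ge\frac{\sigma^2}{16}\|w\|_1.$$

So $\hat C$ is invertible. Take $w=\hat C^{-1}\hat q-\lambda$. The vector $\hat q-\hat C\lambda$ is a sum of independent centered terms, so

$$\mathbb E\|D^{-1/2}(\hat q-\hat C\lambda)\|_2^2\le4c\Big(\frac1n+\sum_i\frac{\lambda_i^2}{n_i}\Big).$$

Markov's inequality completes the proof. □

## C. A truncation lemma

Both remaining proofs use the following estimate. It is a form of Klass's bound for sums of independent variables (see [7]).

**Lemma 1.** *Let $X_1,\dots,X_n$ be independent and integrable, and let $q=\mathbb E(\sum_lX_l^2)^{1/2}$. Then*

$$\sum_l\mathbb E|X_l|1_{\{|X_l|>q\}}\le2q,\qquad\sum_l\mathbb EX_l^21_{\{|X_l|\le q\}}\le2q^2.$$

*Proof.* We may assume $q>0$. Let $W_l=(\sum_{j\ne l}X_j^2)^{1/2}$. With the convention $0/0=0$,

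$$\Big(\sum_lX_l^2\Big)^{1/2}\ge\sum_l\frac{X_l^2}{|X_l|+W_l}.$$

The variable $W_l$ is independent of $X_l$ and has mean at most $q$. Jensen's inequality therefore gives $q\ge\sum_l\mathbb E[X_l^2/(|X_l|+q)]$. The fraction is at least $|X_l|/2$ when $|X_l|>q$, and at least $X_l^2/(2q)$ otherwise. □

## D. Proof of Theorem 2

A list of labels detects vectors that are spread out relative to the prior. We reduce to such vectors by adding independent copies of a random vector.

**Step 1: one prior.** Let $q\in\mathbb R_+^c$ be nonzero. Draw labels $J_1,\dots,J_k$ independently from $\eta_j(x)=q_jf_j(x)/f_q(x)$, with any fixed rule where $f_q=0$. Let $B_q$ be the stochastic matrix whose $i$-th column is the law of this list under $P_i$. We claim that every $w$ supported on $\{i:q_i>0\}$ satisfies

$$\|B_qw\|_1\ge\sigma\|w\|_1-\Big(\frac{\|q\|_1}k\sum_{i:q_i>0}\frac{w_i^2}{q_i}\Big)^{1/2}.\tag{2}$$

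Put $Z=k^{-1}\sum_lw_{J_l}/q_{J_l}$, with $0/0=0$. Its conditional mean given $x$ is $h=f_w/f_q$. Since $h\operatorname{sgn}Z\ge|Z|-|Z-h|$,

$$\mathbb E[h\operatorname{sgn}Z\mid x]\ge|h|-\Big(\frac1k\sum_i\eta_i\frac{w_i^2}{q_i^2}\Big)^{1/2}.$$

Integrate against $f_q$. The left side becomes the pairing of $B_qw$ with $\operatorname{sgn}Z$, which is at most $\|B_qw\|_1$. Assumption 1 and Cauchy–Schwarz now give (2).

**Step 2: one random vector.** Put $\tau_0=\frac\sigma2(\frac\sigma{12})^{2\log c/\log k}$. We claim that for every finitely supported random vector $v$ with $\|v\|_1=1$, some $q$ satisfies

$$\mathbb E\|B_qv\|_1\ge\tau_0.\tag{3}$$

Let $v^1,v^2,\dots$ be independent copies of $v$. For integers $t\ge1$, define

$$q_i(t)=\mathbb E\Big(\sum_{l\le t}(v_i^l)^2\Big)^{1/2},\qquad\gamma(t)=\frac1t\sum_iq_i(t).$$

Then $\gamma(1)=1$. By Jensen's inequality and Cauchy–Schwarz, $\gamma(t)\le\sqrt{c/t}$.

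Fix $t$ and take $q=q(kt)$, so that $\|q\|_1=kt\gamma(kt)$. Let $V=\sum_{l\le t}\xi_lv^l$, where the $\xi_l$ are independent centered Gaussians with $\mathbb E|\xi_l|=1$, and hence variance $\pi/2$. Then

$$\mathbb E\|V\|_1=t\gamma(t),\qquad\mathbb E\|B_qV\|_1\le t\,\mathbb E\|B_qv\|_1.$$

Write $V=V'+V''$, where $V'$ collects the entries with $|v_i^l|>q_i$. Lemma 1, applied to $kt$ copies of $v_i$, gives

$$\mathbb E\|V'\|_1\le2t\gamma(kt),\qquad\mathbb E(V_i'')^2\le\pi q_i^2/k.$$

Apply (2) to $V''$, and use $\|B_qV'\|_1\le\|V'\|_1$. After taking expectations,

$$\mathbb E\|B_qV\|_1\ge\sigma\,\mathbb E\|V\|_1-2\,\mathbb E\|V'\|_1-\sqrt\pi\,\|q\|_1/k.$$

Since $4+\sqrt\pi<6$, it follows that

$$\mathbb E\|B_qv\|_1\ge\sigma\gamma(t)-6\gamma(kt).\tag{4}$$

Suppose that $\gamma(k^{j+1})>\frac\sigma{12}\gamma(k^j)$ for all $0\le j<r$. Then

$$k^{-r/4}\le(\sigma/12)^r\le\gamma(k^r)\le\sqrt c\,k^{-r/2},$$

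so $r\le2\log c/\log k$. Hence there is a least $r\ge0$ with $\gamma(k^{r+1})\le\frac\sigma{12}\gamma(k^r)$, and it obeys this bound. Taking $t=k^r$ in (4) proves (3).

**Step 3: all vectors.** Let $\mathcal N$ be a $(\tau_0/4)$-net of the unit sphere of $\ell_1^c$, with $|\mathcal N|\le(9/\tau_0)^c$. Run the exponential weights algorithm on $\mathcal N$ for $T=\lceil8\tau_0^{-2}\ln|\mathcal N|\rceil$ rounds. In round $s$, apply (3) to the current distribution to obtain a matrix $B_s$, and give each $v$ the loss $\|B_sv\|_1\in[0,1]$.

The regret is at most $\sqrt{(T/2)\ln|\mathcal N|}$ [3, Theorem 2.2]. Thus $T^{-1}\sum_s\|B_sv\|_1\ge3\tau_0/4$ on $\mathcal N$. This function is 1-Lipschitz, so it is at least $\tau_0/2$ on the whole sphere.

The classifier that chooses $s$ uniformly and reports $s$ with the list therefore has margin $\tau_0/2$. It has $Tc^k$ outputs. Finally, $\tau_0\ge\sigma/(2\sqrt c)$ gives $T\le73c\tau_0^{-3}\le kc^3\le c^k$. □

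## E. Proof of Theorem 3

We construct two maps, $H$ and $T$. The norm of $Ty$ controls that of $Hy$, but on a large family of vectors, an embedding detects little of $Ty$. We then chain these maps so that the undetected mass grows geometrically.

### E.1. Two maps

Let $I=[d]\times[d]$, and regard $y\in\mathbb R^I$ as $d$ blocks $y(g,\cdot)$. Let $H$ multiply each block by $1/d$ times a $d\times d$ Hadamard matrix. Then

$$\|Hy\|_1\le\sum_g\|y(g,\cdot)\|_2\le\min\big(\|y\|_1,\sqrt d\,\|y\|_2\big).\tag{5}$$

Let $\Omega=[d]\times\{\pm1\}$. For $x=((a_g,\epsilon_g))_{g\le d}\in\Omega^d$, define

$$(Ty)(x)=\frac d{|\Omega|^d}\sum_g\epsilon_g\,y(g,a_g).$$

**Lemma 2.** *For all $y$, we have $\frac15\|Hy\|_1\le\|Ty\|_1\le\|y\|_1$.*

*Proof.* Take $x$ uniform and put $X_g=d\,y(g,a_g)$. Then $\|Ty\|_1=\mathbb E|\sum_g\epsilon_gX_g|\le\|y\|_1$.

Let $q=\mathbb E(\sum_gX_g^2)^{1/2}$. Khinchin's inequality, $\mathbb E|\sum_g\epsilon_g\alpha_g|\ge\|\alpha\|_2/\sqrt2$ [19], gives $q\le\sqrt2\|Ty\|_1$. Write $y=y'+y''$, where $y'$ contains the entries with $d|y(g,a)|>q$. Lemma 1 says that $\|y'\|_1\le2q$ and $d\|y''\|_2^2\le2q^2$. By (5), $\|Hy\|_1\le(2+\sqrt2)q\le5\|Ty\|_1$. □

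For $z=((a_g,\epsilon_g))_g\in\Omega^d$, define $y_z(g,a)=\epsilon_g1_{\{a=a_g\}}/d$. Let $\bar z$ be $z$ with all signs reversed. Then

$$\|y_z\|_1=\|Hy_z\|_1=1,\qquad(Ty_z)(x)=|\Omega|^{-d}\sum_g\big(1_{\{x_g=z_g\}}-1_{\{x_g=\bar z_g\}}\big).\tag{6}$$

**Lemma 3.** *Let $\psi$ be an embedding of $\Omega^d$. For each $z$, let $f_z=\langle w_z,\psi\rangle$ satisfy $\|w_z\|\le2^b$ and $|f_z|\le1$. Then, for uniform $z$,*

$$\Big|\mathbb E_z\sum_xf_z(x)(Ty_z)(x)\Big|\le\frac{8b^2}d.$$

*Proof.* Let $N_\theta$ be the averaging operator that keeps each coordinate with probability $\theta$ and otherwise resamples it uniformly. On Hilbert-valued functions, $N_\theta=\sum_j\theta^j\Pi_j$, where the $\Pi_j$ are the orthogonal projections of the Hoeffding decomposition. Consider the polynomial

$$F(\theta)=\mathbb E_z(N_\theta f_z)(z)=\sum_j\alpha_j\theta^j,\qquad\alpha_j=\mathbb E_z\langle w_z,(\Pi_j\psi)(z)\rangle.$$

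We have $|F|\le1$ on $[0,1]$. By Cauchy–Schwarz, $|\alpha_j|\le2^b$. On $[0,\frac12]$, the terms of degree greater than $b$ therefore contribute at most 1. So the truncation of $F$ to degree $b$ is bounded by 2 there.

Markov's polynomial inequality [18] states that a polynomial of degree at most $b$, bounded by $M$ on an interval of length $l$, has derivative at most $2b^2M/l$ in absolute value on that interval. Hence $|\alpha_1|\le8b^2$. Explicitly,

$$\alpha_1=\mathbb E_z\mathbb E_x\Big[f_z(x)\sum_g\big(2d\,1_{\{x_g=z_g\}}-1\big)\Big].$$

Apply the same argument to the family $(f_{\bar z})_z$. It bounds this expression with $\bar z_g$ in place of $z_g$. Subtract the two expressions, divide by $2d$, and use (6). □

### E.2. The chain

Let $H_r$ and $T_r$ apply $H$ and $T$ along the $r$-th index of $\mathbb R^{I^L}$. Summing over the other indices shows that Lemma 2 also holds for $H_r$ and $T_r$. For $y=(y_0,\dots,y_L)$ with each $y_r\in\mathbb R^{I^L}$, define

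$$Sy=\Big(y_0,\ \ (y_r-\rho H_ry_{r-1})_{r=1}^L,\ \ (5\rho\,T_ry_{r-1})_{r=1}^L\Big).$$

Lemma 2 gives $\|y_r\|_1\le\|y_r-\rho H_ry_{r-1}\|_1+5\rho\|T_ry_{r-1}\|_1$. Moreover, $H_r$ and $T_r$ are $\ell_1$ contractions. Therefore

$$\|y\|_1\le\|Sy\|_1\le(1+6\rho)\|y\|_1.\tag{7}$$

For $\mathbf z=(z^1,\dots,z^L)\in(\Omega^d)^L$, define $y^{\mathbf z}$ by

$$y_0^{\mathbf z}=y_{z^1}\otimes\cdots\otimes y_{z^L},\qquad y_r^{\mathbf z}=\rho H_ry_{r-1}^{\mathbf z}.$$

By (6), $\|y^{\mathbf z}\|_1=\Lambda:=\sum_{r=0}^L\rho^r$.

Take any embedding of the rows of $S$, and any functions $f_{\mathbf z}=\langle w_{\mathbf z},\psi\rangle$ with $\|w_{\mathbf z}\|\le2^b$ and $|f_{\mathbf z}|\le1$. We claim that, for uniform $\mathbf z$,

$$\mathbb E_{\mathbf z}\sum_xf_{\mathbf z}(x)(Sy^{\mathbf z})(x)\le\Lambda\Big(\rho^{-L}+\frac{40b^2}d\Big).\tag{8}$$

The first block of $Sy^{\mathbf z}$ contributes at most $1\le\Lambda\rho^{-L}$. The middle blocks vanish. The $r$-th of the last blocks is $5\rho^r$ times the tensor product of $Ty_{z^r}$ with a unit $\ell_1$ vector that does not depend on $z^r$.

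Condition on all $z^s$ with $s\ne r$, and apply Lemma 3 separately for each value of the other tensor indices. This block then contributes at most $40\rho^rb^2/d$. Summing over $r$ proves (8).

### E.3. The distributions

For each column $j$ of $S$, create two components, $(j,+)$ and $(j,-)$. There are $2(L+1)d^{2L}$ components in total. The sample space has two points $(x,\pm)$ for each row $x$, and one point $o_j$ for each column $j$.

Component $(j,s)$ puts mass $\sigma|S_{xj}|$ on $(x,s\operatorname{sgn}S_{xj})$ for every row $x$ with $S_{xj}\neq0$. By (7), these masses total at most $\sigma(1+6\rho)=\frac12$. The remaining mass goes to $o_j$.

For $v=(v_+,v_-)$, we have

$$P_v(x,+)-P_v(x,-)=\sigma\big(S(v_+-v_-)\big)(x),\qquad|P_v(o_j)|\ge\tfrac12|v_+(j)+v_-(j)|.$$

By (7), it follows that

$$\|P_v\|\ge\sigma\|v_+-v_-\|_1+\tfrac12\|v_++v_-\|_1\ge\sigma\|v\|_1.$$

So Assumption 1 holds.

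Now put $v^{\mathbf z}=(y^{\mathbf z},-y^{\mathbf z})/\Lambda$. Its positive and negative parts are probability vectors $\lambda,\lambda'$ with disjoint supports. The measure $P_{v^{\mathbf z}}$ vanishes at every $o_j$ and equals $\pm\sigma(Sy^{\mathbf z})(x)/\Lambda$ at $(x,\pm)$.

Fix an embedding $\psi$, and let $g_{\mathbf z}=\beta_{\mathbf z}+\langle w_{\mathbf z},\psi\rangle$ attain $|P_{v^{\mathbf z}}|_{2^b}$. The function

$$f_{\mathbf z}(x)=\frac{g_{\mathbf z}(x,+)-g_{\mathbf z}(x,-)}2=\Big\langle w_{\mathbf z},\frac{\psi(x,+)-\psi(x,-)}2\Big\rangle$$

meets the conditions of (8). Therefore

$$\mathbb E_{\mathbf z}|P_{v^{\mathbf z}}|_{2^b}=\frac{2\sigma}\Lambda\,\mathbb E_{\mathbf z}\sum_xf_{\mathbf z}(x)(Sy^{\mathbf z})(x)\le2\sigma\Big(\rho^{-L}+\frac{40b^2}d\Big).$$

Some $\mathbf z$ gives a value no larger than this average, and it provides the required pair $\lambda,\lambda'$. □
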